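# Primal-dual splitting with random projections onto inconsistent sets: a dichotomy for stationary ergodic sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the primal-dual method with random projections onto a priori constraint sets, in separable Hilbert spaces and with its usual constant step sizes. Its known convergence theorems require finitely many sets, independent draws, and a solution that lies in all the sets. We remove these three requirements, assuming instead that the draws are stationary and ergodic.

Two behaviors are possible. Either the iterates almost surely go to infinity along a set of indices of density one, or every run is weakly asymptotic to a stationary solution of the recursion. In the second case, convergence holds in probability, and almost surely along a set of density one. In finite dimension it holds almost surely along the whole sequence. An example with countably many half-spaces shows that this last conclusion can fail in infinite dimension.

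The second behavior occurs whenever the objective is coercive, the standard qualification condition holds, and the distance from a point to the random set has a finite second moment. The averaged iterates then converge weakly almost surely, and the excess cost of their limit is bounded in terms of the error in the a priori information.

**Keywords:** primal-dual algorithm, random projections, inconsistent constraints, averaged operators, stationary solutions.

## Chapter 1. Introduction

### 1.1 State of the art and context

This work concerns the following problem.

**Problem 1.1** Let $\mathcal H$ and $\mathcal G$ be separable real Hilbert spaces. Let $f$ on $\mathcal H$ and $g$ on $\mathcal G$ be proper, lower semicontinuous and convex. Let $h:\mathcal H\to\mathbb R$ be convex with $\mu^{-1}$-Lipschitz gradient, and let $L:\mathcal H\to\mathcal G$ be linear and bounded. Minimize
$$F=f+g\circ L+h,$$
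given nonempty closed convex sets $(C_i)_{i\in I}$ that are believed, perhaps wrongly, to contain a minimizer.

For step sizes $\tau,\gamma>0$ with
$$\gamma\|L\|^2<\frac1\tau-\frac1{2\mu}\tag{1.1}$$
and random indices $\epsilon_k$, we consider the routine
$$(\forall k\in\mathbb N)\quad\left\lfloor\begin{aligned}
u^{k+1}&=\operatorname{prox}_{\gamma g^*}(u^k+\gamma L\bar x^k)\\
p^{k+1}&=\operatorname{prox}_{\tau f}\big(x^k-\tau(L^*u^{k+1}+\nabla h(x^k))\big)\\
x^{k+1}&=P_{C_{\epsilon_{k+1}}}p^{k+1}\\
\bar x^{k+1}&=x^{k+1}+p^{k+1}-x^k.
\end{aligned}\right.\tag{1.2}$$

For a single set this is the method of [6]. Theorems 2.1 and 3.1 of the thesis [18] prove almost sure weak convergence for finitely many sets and independent indices, provided some primal solution lies in every $C_i$. The article [5] extends them to monotone inclusions under the same consistency assumption. The thesis asks how to handle continuous indices and inconsistent linear systems.

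Without consistency the iterates keep moving, so the notion of limit must change. Cyclic projections converge weakly to a cycle when one set is bounded [8]. The iterates of a single averaged operator either converge weakly or go to infinity [2].

The closest random results we know are due to Hermer, Luke and Sturm. For independent identically distributed (i.i.d.) averaged operators, they treat the consistent case in [9]. For the inconsistent case they prove convergence in distribution in Euclidean space, assuming that an invariant law exists [10]. Madariaga [15] treats inconsistent feasibility with a different iteration, of stochastic proximal gradient type.

We leave (1.1) and (1.2) unchanged and prove the following for stationary ergodic indices.

- **Theorem 2.1** is a dichotomy between escape to infinity and weak convergence to a stationary solution. It needs no consistency, compactness or moment assumption. Its proof applies to general uniformly averaged operators. It thereby carries the convergence theorem of [10] to Hilbert spaces and to mixing indices, and adds a pathwise conclusion.
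- **Theorem 3.1** rules out escape under coercivity, qualification and moment conditions. For coercive $F$ or i.i.d. indices, it also bounds the error of the averaged iterates.
- **Proposition 4.2** shows that the exceptional set of density zero in Theorem 2.1 cannot be removed in general.

Unlike [5, 18], we do not allow arbitrary time-varying probabilities. Some restriction is needed once consistency is dropped: for $C_1=\{0\}$ and $C_2=\{1\}$, such probabilities can make both the laws and the averages of $x^k$ oscillate.

Several ideas are borrowed. The product space of Section 1.3 and, up to one parameter, its norm come from [5]. The existence proof combines the Krylov–Bogolyubov method [1] with the Hilbert space form of asymptotic centers [7] and types [14]. For translations, its conclusion is a relative of the Moore–Schmidt theorem on tight cocycles [16]. Constant differences between recurrent orbits appear in [3, 10]. The slow rotation in the counterexample is in the spirit of Hundal [11].

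The rest of this chapter fixes the notation and reformulates the problem. Chapters 2 and 3 contain the two theorems. Chapter 4 gives an application and the counterexample.

### 1.2 Notation

We follow [4] for convex analysis, and write $\rightharpoonup$ for weak convergence.

The index set $I$ is a Polish space, and $i\mapsto P_{C_i}x$ is continuous for every $x$. Borel dependence reduces to this case: refine the topology of $I$ so that $i\mapsto(P_{C_i}x_n)_n$ is continuous for a dense sequence $(x_n)$ [12, Theorem 13.11].

Set $\Omega=I^{\mathbb Z}$, $\epsilon_k(\omega)=\omega_k$ and $(\theta\omega)_k=\omega_{k+1}$. Throughout, **$\mathbb P$ is a $\theta$-invariant ergodic probability on $\Omega$**. Every one-sided stationary ergodic sequence has such an extension. Let $\mathcal F_k$ be the completion of $\sigma(\epsilon_j:j\le k)$, and put
$$d_i(x)=\operatorname{dist}(x,C_i),\qquad D(x)=\big(\mathbb E\,d_{\epsilon_0}(x)^2\big)^{1/2}.$$
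If $D(0)<\infty$, then $D$ is convex and $1$-Lipschitz.

The density of $A\subset\mathbb N$ is $\lim_n\#(A\cap[0,n[)/n$. A function is coercive if it tends to $+\infty$ as the norm of its argument does. A Kuhn–Tucker pair is a pair $(x,u)$ with $-L^*u-\nabla h(x)\in\partial f(x)$ and $u\in\partial g(Lx)$. We denote by $Z$ the possibly empty set of Kuhn–Tucker pairs with $D(x)=0$.

### 1.3 Alternative formulation and preliminaries

Let $\kappa$ be the midpoint of the two sides of (1.1). Endow $\mathcal K=\mathcal H\times\mathcal G\times\mathcal H$ with
$$\|(x,u,r)\|^2=\|x\|^2+\tau Q(u,r),\qquad Q(u,r)=\gamma^{-1}\|u\|^2+2\langle Lr\mid u\rangle+\kappa\|r\|^2 .$$
Since $\kappa>\gamma\|L\|^2$, this is a Hilbert norm equivalent to the product norm. For $w=(x,u,r)$ set
$$v=\operatorname{prox}_{\gamma g^*}(u+\gamma L(x+r)),\qquad p=\operatorname{prox}_{\tau f}\big(x-\tau(L^*v+\nabla h(x))\big),\qquad q=p-x,$$
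$$Sw=(p,v,q),\qquad T_iw=(P_{C_i}p,v,q).$$
By the definition of the proximal operators,
$$a:=-q/\tau-L^*v-\nabla h(x)\in\partial f(p),\qquad b:=(u-v)/\gamma+L(x+r)\in\partial g^*(v).\tag{1.3}$$
The fixed points of $S$ are the triples $(x,u,0)$ with $(x,u)$ a Kuhn–Tucker pair.

With $w^k=(x^k,u^k,r^k)$ and $r^k=\bar x^k-x^k$, the routine (1.2) reads $w^{k+1}=T_{\epsilon_{k+1}}w^k$. The initial point $w^0$ is deterministic.

**Problem 1.2** Find a *stationary solution*, that is, a measurable $\zeta:\Omega\to\mathcal K$ such that
$$\zeta(\theta\omega)=T_{\omega_1}\zeta(\omega)\quad\mathbb P\text{-a.s.}$$

For such a $\zeta$, the sequence $\zeta^k=\zeta\circ\theta^k$ is a stationary process that obeys (1.2).

**Proposition 1.3** There is $\rho\in\,]0,1]$ such that, for all $w,w'\in\mathcal K$ and $i\in I$,
$$\|Sw-Sw'\|^2+\rho\|(\mathrm{Id}-S)w-(\mathrm{Id}-S)w'\|^2\le\|w-w'\|^2,\tag{1.4}$$
$$\|T_iw-T_iw'\|^2+\frac\rho2\|(\mathrm{Id}-T_i)w-(\mathrm{Id}-T_i)w'\|^2\le\|w-w'\|^2.\tag{1.5}$$

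*Proof.* Let $\Delta$ denote the difference between the values of a quantity at $w$ and at $w'$. By (1.3),
$$2\langle\Delta a+\Delta\nabla h(x)\mid\Delta p\rangle=\tau^{-1}\big(\|\Delta x\|^2-\|\Delta p\|^2-\|\Delta q\|^2\big)-2\langle L\Delta p\mid\Delta v\rangle,$$
$$2\langle\Delta b\mid\Delta v\rangle=\gamma^{-1}\big(\|\Delta u\|^2-\|\Delta v\|^2-\|\Delta u-\Delta v\|^2\big)+2\langle L(\Delta x+\Delta r)\mid\Delta v\rangle .$$
Adding these identities gives
$$\begin{aligned}\frac{\|\Delta w\|^2-\|\Delta Sw\|^2}{\tau}={}&2\langle\Delta a\mid\Delta p\rangle+2\langle\Delta b\mid\Delta v\rangle+2\langle\Delta\nabla h(x)\mid\Delta p\rangle\\&+(\tau^{-1}-\kappa)\|\Delta q\|^2+Q(\Delta u-\Delta v,\Delta r).\end{aligned}\tag{1.6}$$
The first two terms on the right are nonnegative by monotonicity. Since $\nabla h$ is $\mu$-cocoercive [4, Corollary 18.17], the third is at least $-\|\Delta q\|^2/(2\mu)$. The right side therefore dominates a positive multiple of $\|\Delta q\|^2+\|\Delta u-\Delta v\|^2+\|\Delta r\|^2$. As $Sw-w=(q,v-u,q-r)$, this proves (1.4).

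The operator $T_i$ is $S$ followed by the projection of $\mathcal K$ onto $C_i\times\mathcal G\times\mathcal H$, which is firmly nonexpansive. Combining this with (1.4) and $\|s+t\|^2\le2\|s\|^2+2\|t\|^2$ gives (1.5). ∎

We also use the following standard facts.

**Lemma 1.4**

(i) [4, Corollary 4.28] Let $U:\mathcal K\to\mathcal K$ be nonexpansive. If $y_n\rightharpoonup y$ and $y_n-Uy_n\to0$, then $Uy=y$.

(ii) [4, Proposition 5.7] Let $Y$ be nonempty, closed and convex. If $\|y^k-y\|$ is nonincreasing for every $y\in Y$, then $P_Yy^k$ converges in norm.

(iii) [13] If $\varphi$ is a nonnegative or Bochner integrable random variable, then $\frac1n\sum_{k<n}\varphi\circ\theta^k\to\mathbb E\varphi$ a.s.

(iv) If two $[0,+\infty]$-valued random variables have the same law and one dominates the other a.s., then they are equal a.s. (Compare the expectations of their arctangents.)

## Chapter 2. Ergodic projections in convex optimization

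In this chapter no relation is assumed between the sets $C_i$ and the minimizers of $F$.

**Theorem 2.1** Consider the routine (1.2) under (1.1), with stationary ergodic indices. Exactly one of the following holds.

**(A)** There is no stationary solution. In this case, almost surely, for every $w^0$ and every $R>0$, the set $\{k:\|w^k\|\le R\}$ has density zero.

**(B)** There is a stationary solution $\zeta$. In this case $\zeta$ is $\mathcal F_0$-measurable, and the stationary solutions are exactly the maps $\zeta+y$, with $y$ in a deterministic closed convex set $Y\subset\mathcal K$. For every $w^0$ there is a $Y$-valued random variable $y^\infty$ such that $\delta^k=w^k-\zeta^k-y^\infty$ has the following properties.

(i) Almost surely, $\|\delta^k\|$ is nonincreasing, $\sum_k\|\delta^{k+1}-\delta^k\|^2<\infty$, and $\delta^k\rightharpoonup0$ along a random set of density one.

(ii) For every $z\in\mathcal K$, $\langle\delta^k\mid z\rangle\to0$ in probability.

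(iii) If $\mathbb P$ is mixing, then $\mathbb E\varphi(w^k)\to\int\varphi\,d\Lambda$ for every bounded weakly sequentially continuous $\varphi$, where $\Lambda=\operatorname{law}(\zeta)*\operatorname{law}(y^\infty)$. For i.i.d. indices, $\Lambda$ is an invariant law of the Markov chain $(w^k)$.

(iv) If $\mathcal K$ is finite-dimensional, then $\delta^k\to0$ a.s.

(v) If the indices are i.i.d. and $\zeta$ lies a.s. in a fixed compact set, then $\delta^k\rightharpoonup0$ a.s.

*Proof.* By the ergodic theorem and the separability of $\Omega$, almost every $\omega^*$ is generic, meaning that $\frac1n\sum_{k<n}\delta_{\theta^k\omega^*}$ converges weakly to $\mathbb P$. Suppose that, for one generic $\omega^*$, some orbit visits some ball along a set of positive upper density. Steps 1 and 2 construct a stationary solution from this orbit, which proves the assertion in (A). Steps 3–6 prove the assertions in (B).

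**Step 1: an invariant measure.** The operators $T_i$ need not be weakly continuous, so we keep track of the norm lost in weak limits. Let
$$X=\{(w,s)\in\mathcal K\times\mathbb R:\|w\|^2\le s\},\qquad\sigma(w,s)=s-\|w\|^2,$$
where $\mathcal K$ carries its weak topology. The subsets $\{s\le R\}$ are compact and metrizable, and the subsets $\{s<R\}$ are open. Hence the one-point compactification $X^*=X\cup\{\infty\}$ is compact and metrizable. Put $\sigma(\infty)=+\infty$. If $(w_l,\|w_l\|^2)\to(w,s)$ in $X$, then
$$(\forall z\in\mathcal K)\qquad\|w_l-z\|^2\to\|w-z\|^2+\sigma(w,s).\tag{2.1}$$

Along the given orbit set $\xi_k=(w^k,\|w^k\|^2)$, and consider the probabilities
$$m_n=\frac1n\sum_{k<n}\delta_{(\theta^k\omega^*,\,\xi_k,\,\xi_{k+1})}\quad\text{on }\Omega\times X^*\times X^*.$$
They are tight, because their first marginals converge and $X^*$ is compact. Write $(\omega,\xi,\xi')$ for the coordinates. By the density assumption and the portmanteau theorem, some subsequential limit $m$ satisfies $m(\xi\ne\infty)>0$. Under $m$, the coordinate $\omega$ has law $\mathbb P$, and the pairs $(\omega,\xi)$ and $(\theta\omega,\xi')$ have the same law.

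Take a point of the support of $m$ with $\xi=(w,s)\neq\infty$. It is a limit of atoms of the measures $m_n$. Thus there are $i_l\to\omega_1$ and $w_l\in\mathcal K$ such that
$$(w_l,\|w_l\|^2)\to\xi,\qquad(T_{i_l}w_l,\|T_{i_l}w_l\|^2)\to\xi'.$$
We have $\|T_{i_l}w_l-T_{i_l}w\|\le\|w_l-w\|$ and $T_{i_l}w\to T_{\omega_1}w$. Therefore $\xi'=(w',s')\ne\infty$, and (2.1) gives
$$\|w'-T_{\omega_1}w\|^2+\sigma(\xi')\le\sigma(\xi).\tag{2.2}$$
In particular $\sigma(\xi')\le\sigma(\xi)$ holds $m$-a.s., and Lemma 1.4(iv) turns this into an equality. So $m$-a.s. either $\xi=\xi'=\infty$, or both are finite and $w'=T_{\omega_1}w$.

The weak and norm Borel structures of $\mathcal K$ coincide. Let $\nu$ be the law of $(\omega,w)$ under $m(\,\cdot\mid\xi\ne\infty)$. We have shown that $\nu$ is invariant under $(\omega,w)\mapsto(\theta\omega,T_{\omega_1}w)$. Its first marginal is $\theta$-invariant and absolutely continuous with respect to $\mathbb P$, so it equals $\mathbb P$ by ergodicity.

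**Step 2: a stationary solution.** Disintegrate $\nu=\int\delta_\omega\otimes\nu_\omega\,d\mathbb P(\omega)$. Since $\theta$ is invertible, uniqueness of the disintegration shows that $T_{\omega_1}$ pushes $\nu_\omega$ forward to $\nu_{\theta\omega}$ a.s. Hence $\int\delta_\omega\otimes\nu_\omega\otimes\nu_\omega\,d\mathbb P$ is invariant under
$$(\omega,w,w')\mapsto(\theta\omega,T_{\omega_1}w,T_{\omega_1}w').$$
This map does not increase $\|w-w'\|$, so it preserves it a.s., by Lemma 1.4(iv). By (1.5), for almost every $\omega$ there is a vector $t(\omega)$ such that $\nu_\omega$ is carried by
$$A_\omega=\{w:T_{\omega_1}w=w+t(\omega)\}.$$
This is the fixed point set of a nonexpansive operator, so it is closed and convex. Moreover, $\nu_{\theta\omega}$ is the translate of $\nu_\omega$ by $t(\omega)$.

The measure $\nu_\omega$ may have no mean, so we use a different center. For a probability $\lambda$ on $\mathcal K$ put
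$$\phi_\lambda(z)=\int\Big(\sqrt{1+\|z-w\|^2}-\sqrt{1+\|w\|^2}\Big)\,d\lambda(w).$$
The integrand is at most $\|z\|$ in absolute value, and $\phi_\lambda$ is $1$-Lipschitz and strictly convex. If the ball of radius $R$ has mass at least $3/4$, then for $\|z\|\ge 2R+1$,
$$\phi_\lambda(z)\ge\tfrac34(\|z\|-2R-1)-\tfrac14\|z\|.$$
So $\phi_\lambda$ is coercive and has a unique minimizer $c(\lambda)$. This center commutes with translations. It lies in every closed convex set that carries $\lambda$, since projecting onto such a set does not increase $\phi_\lambda$.

Set $\zeta(\omega)=c(\nu_\omega)$. To see that $\zeta$ is measurable, fix a dense sequence in $\mathcal K$ and take its first element at which $\phi_{\nu_\omega}$ is within $1/n$ of its infimum. These elements depend measurably on $\omega$. They form a bounded minimizing sequence, so they converge weakly to $\zeta(\omega)$. Finally, $\zeta(\omega)\in A_\omega$ gives
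$$T_{\omega_1}\zeta(\omega)=\zeta(\omega)+t(\omega)=\zeta(\theta\omega)\quad\text{a.s.}$$

**Step 3: the set $Y$.** From now on $\zeta$ is any stationary solution. If $\zeta'$ is another one, (1.5) and Lemma 1.4(iv) show that $\zeta'-\zeta$ is $\theta$-invariant, hence a.s. constant. Define
$$U_\omega y=T_{\omega_1}(\zeta(\omega)+y)-T_{\omega_1}\zeta(\omega),\qquad Y=\{y:U_\omega y=y\ \text{a.s.}\}.$$
Each $U_\omega$ satisfies (1.5) and fixes $0$. So $Y$ is closed, convex and contains $0$, and $\zeta+Y$ is the set of stationary solutions.

Put $\chi(y)=\mathbb E\min\{1,\|y-U_\omega y\|\}$, so that $Y=\chi^{-1}(0)$. The integrand is $2$-Lipschitz in $y$. Applying the ergodic theorem on a countable dense set, we obtain that almost surely, for all $y$ simultaneously,
$$\frac1n\sum_{j<n}\min\{1,\|y-U_{\theta^j\omega}y\|\}\to\chi(y).\tag{2.3}$$
Together with the separability of $Y$, this yields
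$$\bigcap_{j\ge0}\operatorname{Fix}U_{\theta^j\omega}=Y\quad\text{a.s.}\tag{2.4}$$

The sequence $y^k=w^k-\zeta^k$ satisfies $y^{k+1}=U_{\theta^k\omega}y^k$. Hence, almost surely, $\|y^k-y\|$ is nonincreasing for all $y\in Y$, and
$$\sum_k\|y^{k+1}-y^k\|^2\le\frac2\rho\|y^0\|^2.\tag{2.5}$$
By Lemma 1.4(ii), $y^\infty=\lim_kP_Yy^k$ exists a.s. Let $y\in Y$ be a weak cluster point of $(y^k)$. Passing to the limit in $\langle y-P_Yy^k\mid y^k-P_Yy^k\rangle\le0$ gives $\|y-y^\infty\|^2\le0$. Thus
$$\text{every weak cluster point of }(y^k)\text{ that lies in }Y\text{ equals }y^\infty.\tag{2.6}$$

**Step 4: proof of (i), (ii) and (iv).** Let $(z_l)_{l\ge1}$ be dense in the unit ball and put $|y|=\sum_l2^{-l}|\langle y\mid z_l\rangle|$. This norm metrizes the weak topology on bounded sets. For an integer $R\ge1$ set
$$\Gamma_R(y)=\inf\{|y-y'|:y'\in Y,\ \|y'\|\le R\}.$$
Fix $R$ and a rational $\eta>0$. Let $B_N$ be the set of $\omega$ for which some $y$ satisfies
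$$\|y\|<R,\qquad\Gamma_R(y)>\eta,\qquad\max_{0\le j<N}\|y-U_{\theta^j\omega}y\|<1/N.$$
These conditions are norm-open in $y$, so $B_N$ is measurable. The sets $B_N$ decrease with $N$.

Suppose that $\omega$ satisfies (2.4) and belongs to every $B_N$, with witnesses $y_N$. By Lemma 1.4(i) and (2.4), a weak cluster point of $(y_N)$ lies in $Y$, and its norm is at most $R$. This contradicts $\Gamma_R(y_N)>\eta$. Hence $\mathbb P(B_N)\to0$.

For each fixed $j$, (2.5) gives
$$\|y^k-U_{\theta^{k+j}\omega}y^k\|\le2\|y^k-y^{k+j}\|+\|y^{k+j}-y^{k+j+1}\|\to0 .$$
So, a.s. on $\{\|y^0\|<R\}$, for each $N$ and all sufficiently large $k$,
$$\Gamma_R(y^k)>\eta\quad\Longrightarrow\quad\theta^k\omega\in B_N.$$
On that event, the set $\{k:\Gamma_R(y^k)>\eta\}$ has upper density at most $\mathbb P(B_N)$, by the ergodic theorem. By stationarity, we also have
$$\limsup_k\mathbb P\big(\|y^0\|<R,\ \Gamma_R(y^k)>\eta\big)\le\mathbb P(B_N).$$

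Let $N\to\infty$ and take $R=\lfloor\|y^0\|\rfloor+1$. Then $\Gamma_R(y^k)\to0$ in probability. By the Koopman–von Neumann lemma [17, Theorem 1.20], it also tends to $0$ a.s. along a set of density one.

Along any subsequence on which $\Gamma_R(y^k)\to0$, all weak cluster points lie in $Y$. So $y^k\rightharpoonup y^\infty$ along it, by (2.6). This proves (i). It also shows that every subsequence has a further subsequence along which $|\delta^k|\to0$ a.s. Therefore $|\delta^k|\to0$ in probability, and (ii) follows because $(\delta^k)$ is a.s. bounded.

In finite dimension, (i) says that the nonincreasing sequence $\|\delta^k\|$ has a subsequence tending to $0$. This proves (iv).

**Step 5: measurability and (iii).** The variable
$$X_l=T_{\epsilon_0}\cdots T_{\epsilon_{1-l}}w^0=\zeta+y^l\circ\theta^{-l}$$
is $\mathcal F_0$-measurable. By (ii) and the ergodic theorem for $\theta^{-1}$, for $z\in\mathcal K$ and $t\in\mathbb R$,
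$$\frac1n\sum_{l=1}^ne^{\mathrm it\langle X_l\mid z\rangle}\to e^{\mathrm it\langle\zeta\mid z\rangle}\,\mathbb Ee^{\mathrm it\langle y^\infty\mid z\rangle}\quad\text{in }L^1 .$$
The last factor is nonzero for small $t$. So $e^{\mathrm it\langle\zeta\mid z\rangle}$ is $\mathcal F_0$-measurable for small $t$. Differentiating at $t=0$ shows that $\langle\zeta\mid z\rangle$, and hence $\zeta$, is $\mathcal F_0$-measurable.

A function $\varphi$ as in (iii) is uniformly $|\cdot|$-continuous on balls. The sequences $w^k$ and $\zeta^k+y^\infty$ are bounded in probability, so
$$\mathbb E|\varphi(w^k)-\varphi(\zeta^k+y^\infty)|\to0.$$
By mixing, $(\zeta^k,y^\infty)$ converges in law to a pair of independent variables. This gives the limit $\Lambda$. For i.i.d. indices, $\zeta$ is independent of $\epsilon_1$. The law of $\zeta+y$ is then invariant for each $y\in Y$, and so is the mixture $\Lambda$.

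**Step 6: proof of (v).** Let $M$ be the compact support of the law of $\zeta$. Put
$$\Phi_n=T_{\epsilon_n}\cdots T_{\epsilon_1},\qquad\chi_n(z,y)=\mathbb E\|\Phi_n(z+y)-\Phi_nz-y\|^2.$$
By independence and Step 5, $\chi_n(\zeta^k,y^k)=\mathbb E(\|y^{k+n}-y^k\|^2\mid\mathcal F_k)$. By (2.5), the sum of these quantities over $k$ is integrable on each event $\{\|y^0\|\le R\}\in\mathcal F_0$. So a.s. $\chi_n(\zeta^k,y^k)\to0$ for all $n$, and $\zeta^k\in M$ for all $k$.

Fix such an outcome and a weak cluster point $y$ of $(y^k)$. Along a subsequence, $(\zeta^k,y^k)$ takes values $(z_l,y_l)$ with $z_l\to z\in M$ and $y_l\rightharpoonup y$. From here on these vectors are deterministic. Since $\sqrt{\chi_n}$ is $2$-Lipschitz in its first argument, $\chi_n(z,y_l)\to0$. Along a further subsequence the integrand tends to $0$ a.s. Lemma 1.4(i) then gives
$$(\forall n)\qquad\Phi_n(z+y)=\Phi_nz+y\quad\text{a.s.}$$

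For $\eta>0$, the event $\{\|\zeta-z\|<\eta\}$ has positive probability. On it, $\|\zeta^n-\Phi_nz\|<\eta$ for all $n$, and hence $\|U_{\theta^n\omega}y-y\|\le2\eta$ for all $n$. By (2.3), $\chi(y)\le2\eta$. Since $\eta$ is arbitrary, $y\in Y$, and (2.6) gives $y=y^\infty$. ∎

**Remark 2.2** The theorem relates to earlier results as follows.

1. **General averaged operators.** The proof uses only (1.5) and the continuity of $i\mapsto T_iw$. For i.i.d. indices, an invariant law excludes (A), since a chain started from that law visits a large ball with positive frequency. Thus (iii) extends the convergence theorem of [10] to separable Hilbert spaces. The weak topology cannot be replaced by the norm topology [11].

2. **Consistent information.** Suppose that $Z\neq\varnothing$. Each point of $Z\times\{0\}$ is a stationary solution, so (B) holds and all stationary solutions are constant. Comparing a constant solution with a point of $Z\times\{0\}$, (1.4) and firm nonexpansiveness show that it is fixed by $S$ and by almost every projection. So the stationary solutions are exactly the points of $Z\times\{0\}$. Item (v) then contains the i.i.d. case of [18, Theorem 3.1].

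3. **Cyclic and Markov sampling.** Almost sure statements and convergence in probability persist under any probability that is absolutely continuous with respect to $\mathbb P$. Hence (A), (i), (ii) and (iv) cover cyclic orders with i.i.d. Bernoulli activation and random reshuffling, by conditioning a stationary version on its phase. They also cover irreducible finite Markov chains with any initial law.

## Chapter 3. Inconsistent projections in coercive problems

We now give conditions on the data that force (B), and we estimate the effect of wrong information. As in [18], we use the qualification condition
$$\mathcal G_0:=\mathbb R_{++}(\operatorname{dom}g-L\operatorname{dom}f)\ \text{ is a closed linear subspace of }\mathcal G.\tag{3.1}$$

**Theorem 3.1** In the setting of Theorem 2.1, assume that (3.1) holds, that $F$ has a minimizer, that $D(0)<\infty$, and that one of the following holds:

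(a) $F$ is coercive;

(b) $F+D^2$ is coercive and the indices are i.i.d.;

(c) $F+D^2$ is coercive and $I$ is finite.

Then (B) holds. In cases (a) and (b), $\zeta$ is integrable and, almost surely,
$$\frac1n\sum_{k=1}^nw^k\rightharpoonup\mathbb E\zeta+y^\infty,\qquad\frac1n\sum_{k=1}^np^k\rightharpoonup p^*,\qquad F(p^*)-\min F\le c_0\inf_{\operatorname{argmin}F}D^2 .$$
Here $p^*$ is an $\mathcal H$-valued random variable, and $c_0$ depends only on $\tau,\gamma,\mu,\|L\|$. In case (b), we also have $D(p^*)\le2\inf_{\operatorname{argmin}F}D$ a.s.

*Proof.* **Step 1: normalization.** Fix a minimizer $\hat x$. By (3.1) and [4, Theorem 16.47], there is a Kuhn–Tucker pair $(\hat x,\hat u)$. Subtract from $f$, $g$ and $h$ their tangent affine functions at $\hat x$, $L\hat x$ and $\hat x$, with respective slopes $-L^*\hat u-\nabla h(\hat x)$, $\hat u$ and $\nabla h(\hat x)$. Then move these points to the origin and translate the sets accordingly.

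By (1.3), this only translates the iterates. It replaces $F$ by $F(\hat x+\cdot)-\min F$ and leaves $\mathcal G_0$ unchanged. So we may assume that $\hat x=0$, $\hat u=0$, and that $f,g,h$ are nonnegative and vanish at $0$. In particular $S0=0$.

**Step 2: an energy bound.** Put $\mathcal E(w)=\|w\|^2-\|Sw\|^2$. By (1.4), $\rho\|Sw-w\|^2\le\mathcal E(w)$. By cocoercivity,
$$2\langle\nabla h(x)\mid p\rangle\ge\langle\nabla h(x)\mid x\rangle-\|q\|^2/\mu.$$
Thus (1.6) with $w'=0$ bounds the nonnegative numbers $\langle a\mid p\rangle$, $\langle b\mid v\rangle$ and $\langle\nabla h(x)\mid x\rangle$ by a multiple of $\mathcal E(w)$. These numbers dominate $f(p)$, $g(b)$ and $\max\{h(x),\mu\|\nabla h(x)\|^2\}$, respectively. Using the descent lemma for $h(p)$, together with (1.3), we obtain
$$\langle a\mid p\rangle+\langle b\mid v\rangle+f(p)+g(b)+h(p)+\|a+L^*v\|^2+\|b-Lp\|^2\le c_1\mathcal E(w),\tag{3.2}$$
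where $c_1$ depends only on $\tau,\gamma,\mu,\|L\|$.

The projection inequality $\langle p-P_{C_i}p\mid P_{C_i}p-P_{C_i}0\rangle\ge0$ gives
$$\|P_{C_i}p\|^2\le\|p\|^2-d_i(p)^2+2d_i(p)d_i(0)\le\|p\|^2-\tfrac12d_i(p)^2+2d_i(0)^2 .$$
Set $E_k=\mathcal E(w^k)+\frac12\|x^{k+1}-p^{k+1}\|^2$. Along every orbit we then have
$$\|w^n\|^2+\sum_{k<n}E_k\le\|w^0\|^2+2\sum_{k=1}^nd_{\epsilon_k}(0)^2 .\tag{3.3}$$
After division by $n$, the right side tends to $2D(0)^2$, both a.s. and in expectation.

**Step 3: the energy controls the norm.** Put $\lambda=0$ in case (a) and $\lambda=1$ otherwise. The letter $c$ denotes constants that depend only on the data and on $w^0$. We claim that
$$\|w^k\|\le c\big(1+E_k+\lambda D(p^{k+1})^2\big).\tag{3.4}$$

The set
$$W=\{(p',b'):\|p'\|+\|b'\|\le1,\ f(p')+g(b')\le1\}$$
is convex and weakly compact. It contains a positive multiple of each point of $\operatorname{dom}f\times\operatorname{dom}g$. Its image under $(p',b')\mapsto b'-Lp'$ is therefore closed, convex and absorbing in $\mathcal G_0$. By Baire's theorem, this image contains the closed ball of $\mathcal G_0$ of some radius $\beta>0$ about $0$.

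For $(p',b')\in W$, the subgradient inequalities give
$$\begin{aligned}\langle v\mid b'-Lp'\rangle&=\langle v\mid b'\rangle+\langle a\mid p'\rangle-\langle a+L^*v\mid p'\rangle\\&\le1+\langle v\mid b\rangle+\langle a\mid p\rangle+\|a+L^*v\|.\end{aligned}$$
Hence $\|P_{\mathcal G_0}v\|\le c(1+\mathcal E(w))$ by (3.2). Moreover, (1.3) gives
$$(v+\gamma Lq)-(u+\gamma Lr)=\gamma(Lp-b)\in\mathcal G_0.\tag{3.5}$$
So the component of $u^k+\gamma Lr^k$ orthogonal to $\mathcal G_0$ does not depend on $k$. It follows that $\|u^{k+1}\|\le c(1+E_k)$.

For the primal variable, let $t=\|b-Lp\|/\beta$ and choose $(p',b')\in W$ with $t(b'-Lp')=Lp-b$. The point $p''=(p+tp')/(1+t)$ satisfies $Lp''=(b+tb')/(1+t)$. With $\Psi=F+\lambda D^2$, convexity gives
$$(1+t)\Psi(p'')\le f(p)+g(b)+h(p)+\lambda D(p)^2+ct .$$
Since $\Psi$ is nonnegative, convex and coercive, $\|\cdot\|\le c(1+\Psi)$ [4, Proposition 14.16]. Together with (3.2), this yields $\|p\|\le c(1+\mathcal E(w)+\lambda D(p)^2)$. Since $\|q\|$ and $\|Sw-w\|$ are at most $c\sqrt{\mathcal E(w)}$, (3.4) follows.

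**Step 4: exclusion of (A).** In case (b), independence gives
$$\mathbb ED(p^{k+1})^2=\mathbb E\|x^{k+1}-p^{k+1}\|^2\le2\,\mathbb EE_k.$$
So in cases (a) and (b), (3.3) and (3.4) show that $\frac1n\sum_{k<n}\mathbb E\|w^k\|$ is bounded. By Fatou's lemma, $\liminf_n\frac1n\sum_{k<n}\|w^k\|<\infty$ a.s., which excludes (A). As $\|\zeta^k\|\le\|w^k\|+\|y^0\|$, Lemma 1.4(iii) also gives $\mathbb E\|\zeta\|<\infty$.

In case (c), let $B$ be the event that every index of positive probability occurs among $\epsilon_1,\dots,\epsilon_N$. By ergodicity we can choose $N$ with $\mathbb P(B)>0$. If $\theta^k\omega\in B$, each set with such an index contains one of $x^{k+1},\dots,x^{k+N}$. Hence
$$D(p^{k+1})^2\le c\sum_{j=k}^{k+N-1}E_j.$$
By (3.3) and (3.4), the averages $\frac1n\sum_{k<n}1_B(\theta^k\omega)\|w^k\|$ are a.s. bounded. The indices $k$ involved have density $\mathbb P(B)>0$, so (A) is excluded.

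**Step 5: the averages.** Assume (a) or (b). The sequence $\delta^k$ is bounded and weakly null along a set of density one, so its averages are weakly null. With Lemma 1.4(iii), this gives the limit of the averages of $w^k$. Since $p^{k+1}=x^k+r^{k+1}$, the averages of $p^k$ converge weakly to the sum $p^*$ of the first and third components of $\mathbb E\zeta+y^\infty$.

Let $b^{k+1}$ be the vector $b$ attached to $w^k$ in (1.3). By (3.3), $\|w^n\|=O(\sqrt n)$ a.s. Telescoping (3.5) therefore gives $\frac1n\sum_{k=1}^nb^k\rightharpoonup Lp^*$. Jensen's inequality, weak lower semicontinuity, (3.2) and (3.3) now yield
$$F(p^*)\le2c_1D(0)^2\quad\text{a.s.}$$

In case (b), fix $y\in Y$ and apply (3.3) to the stationary orbit $\zeta^k+y$. For this orbit, the ergodic theorem gives $\mathbb E\|x^1-p^1\|^2\le4D(0)^2$. Since $p^1$ is $\mathcal F_0$-measurable, the left side equals $\mathbb ED(p^1)^2$, which is at least $D(\mathbb Ep^1)^2$. Here $\mathbb Ep^1$ is the sum of the first and third components of $\mathbb E\zeta+y$. As $y\in Y$ is arbitrary, $D(p^*)\le2D(0)$.

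Finally, undo the normalization and let $\hat x$ run through a sequence that minimizes $D$ over $\operatorname{argmin}F$. ∎

**Remark 3.2**

1. **Inconsistent linear systems.** Let $f=g=h=0$ and let the $C_i$ be finitely many hyperplanes of $\mathbb R^n$, each drawn with positive probability. The iterates move only along the span of the normals, and $D$ is coercive on that span. By case (c) and Theorem 2.1(iv), the Kaczmarz iterates are a.s. asymptotic to a stationary solution, for every stationary ergodic order.

2. **Coercivity cannot be dropped.** Let $f=g=h=0$ on $\ell^2$. Draw the hyperplanes $\{x_n=1\}$ and $\{x_n=-1\}$ independently, each with probability $2^{-n-1}$, for $n\ge1$. Then $D^2(x)=1+\sum_n2^{-n}x_n^2$ has a unique minimizer. Yet $\|x^k\|^2$ is at least the number of distinct coordinates drawn so far, so (A) holds.

## Chapter 4. An application and a counterexample

### 4.1 Projections onto constraints measured with error

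**Corollary 4.1** Let $\mathcal H$ and $\mathcal G$ be finite-dimensional, let $\operatorname{dom}f$ be bounded, and assume (1.1) and (3.1). Suppose that some minimizer of $F$ satisfies $\langle a_j\mid x\rangle\le s_j$ for $j=1,\dots,m$, where $\|a_j\|\ge1$. Set
$$C_{(j,t)}=\{x:\langle a_j\mid x\rangle\le s_j-t\},$$
and let $\epsilon_k=(j_k,t_k)$ be stationary and ergodic with $\mathbb E\max\{t_0,0\}^2<\infty$. Then there is a stationary solution $\zeta$, and $w^k-\zeta^k$ converges a.s. The averages of $p^k$ converge a.s. to a point $p^*$ with
$$F(p^*)-\min F\le c_0\,\mathbb E\max\{t_0,0\}^2 .$$

*Proof.* The function $F$ is coercive, and the given minimizer is within distance $\max\{t,0\}$ of $C_{(j,t)}$. Apply Theorem 3.1(a) and Theorem 2.1(iv). ∎

In the arc capacity expansion problem of [18], $f$ is the indicator function of a compact set, and (3.1) follows from the Slater condition assumed there. The corollary thus allows the projection steps to use wrong capacities, with continuous and serially dependent errors.

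### 4.2 Failure of almost sure convergence along the whole sequence

**Proposition 4.2** There is an instance satisfying the hypotheses of Theorem 3.1(a), with i.i.d. indices, whose sets are $\mathcal H$ and countably many half-spaces, and which has the following property. For some $w^0$, with probability greater than $1/2$, the sequence $w^k-\zeta^k$ does not converge weakly.

*Proof.* Let $\mathcal H=\mathcal G=\mathbb R\times\ell^2$, and let $(e_n)_{n\ge0}$ be the canonical basis of $\ell^2$. Take $g=h=0$, $L=\mathrm{Id}$, $\tau=\mu=1$ and $\gamma=1/4$. Then (1.2) reduces to
$$x^{k+1}=P_{C_{\epsilon_{k+1}}}\operatorname{prox}_fx^k.$$
The first coordinate will act as a clock. Each time it is raised to a new height, its descent turns the second component from $e_n$ through $e_0$ to $e_{n+1}$.

**The cones.** For $n\ge1$ let $\alpha_n=2^{-n-1}\pi$ and
$$v_{n,l}=\begin{cases}\cos(l\alpha_n)e_n+\sin(l\alpha_n)e_0,&0\le l\le2^n,\\ \sin(l\alpha_n)e_0-\cos(l\alpha_n)e_{n+1},&2^n\le l\le2^{n+1}.\end{cases}$$
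Put $J_0=2$, $J_n=J_{n-1}+2^{n+1}$ and $K_1=\ell^2$. For $1\le l\le2^{n+1}$, let $K_{J_n-l}$ be the closed convex cone generated by $v_{n,l},e_{n+1},e_{n+2},\dots$. This defines $K_j$ for every $j\ge1$.

The vector $v_{n,l-1}-\cos(\alpha_n)v_{n,l}$ is orthogonal to $v_{n,l}$ and to every $e_j$ with $j>n+1$. Its $e_{n+1}$-coordinate is either $0$ or $-\sin\alpha_n\sin(l\alpha_n)\le0$. Hence
$$P_{K_{J_n-l}}v_{n,l-1}=\cos(\alpha_n)\,v_{n,l}.\tag{4.1}$$

**The function.** Define
$$f(t,y)=\sup_{j\ge1}\big(2^jt-2^{2j-1}+\operatorname{dist}(y,K_j)\big)\quad\text{if }t\ge2\text{ and }\|y\|\le1,$$
and $f=+\infty$ elsewhere. This function is proper, lower semicontinuous, convex and coercive.

At $t=2^j$, the affine part of index $j$ exceeds that of any other index $j'$ by $(2^j-2^{j'})^2/2\ge2$, while all the distances are at most $1$. So the supremum is attained at the index $j$. For $\|y\|\le1$ it follows that $(2^j,y-P_{K_j}y)\in\partial f(2^j,P_{K_j}y)$, and that $(2,y)$ minimizes $f$. Therefore
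$$\operatorname{prox}_f(2^{j+1},y)=(2^j,P_{K_j}y),\qquad\operatorname{prox}_f(2,y)=(2,y).\tag{4.2}$$

**The sampling.** Let $C_0=\mathcal H$ and $C_n=\{t\ge2^{J_n}\}$ for $n\ge1$. Draw i.i.d. indices with $\mathbb P(\epsilon_0\ge n)=s_n:=8^{-J_n}$ for $n\ge1$. Then $D(0)^2\le\sum_n2^{-J_n}<\infty$, so Theorem 3.1(a) applies.

Let $k_n$ be the first $k\ge1$ with $\epsilon_k\ge n$. Consider the event $A$ that, for all $n\ge1$, we have $\epsilon_{k_n}=n$, and $\epsilon_k<n$ whenever $k_n<k\le k_n+2^{n+1}$. Then
$$1-\mathbb P(A)\le\sum_{n\ge1}\Big(\frac{s_{n+1}}{s_n}+2^{n+1}s_n\Big)<\frac12 .$$

**The orbit.** Start from $x^0=(2,e_1)$. Set $\beta_1=1$ and $\beta_{n+1}=\beta_n(\cos\alpha_n)^{2^{n+1}}$. Since $\sum_n2^{n+1}\alpha_n^2<\infty$, we have $\beta_n\downarrow\beta_\infty>0$.

We claim that $x^{k_n}=(2^{J_n},\beta_ne_n)$ on $A$. For $n=1$ this follows from (4.2). If it holds for $n$, then (4.1) and (4.2) give
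$$x^{k_n+l}=\big(2^{J_n-l},\ \beta_n(\cos\alpha_n)^lv_{n,l}\big)\qquad(0\le l\le2^{n+1}),$$
because these points lie in every $C_i$ with $i<n$. From then until time $k_{n+1}$, only cones $K_j$ with $j<J_n$ are used, and all of them contain $e_{n+1}$. This proves the claim for $n+1$.

On $A$, the $e_0$-coordinate of $x^k$ is therefore $0$ at the times $k_n$ and at least $\beta_\infty$ at the times $k_n+2^n$. So it does not converge.

Finally, the orbit started from $(2,0)$ has $e_0$-coordinate $0$ at all times. Applying Theorem 2.1(ii) to that orbit, the $e_0$-coordinate of the primal component of $\zeta^k$ converges in probability. Being stationary, it is a.s. constant in $k$. Hence, for the first orbit, $w^k-\zeta^k$ does not converge weakly on $A$. ∎

## Chapter 5. Conclusions and future work

Under stationary ergodic sampling, the long-run behavior of (1.2) is decided by the existence of a stationary solution, whether or not the a priori information is correct. Correct information is the special case in which the stationary solutions are the constants in $Z\times\{0\}$. For coercive objectives, under (3.1) and a second moment condition, wrong sets cannot cause escape, and the excess cost of the averaged limit is at most quadratic in their error.

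Three questions are not settled here.

(a) In infinite dimension, does $\delta^k\rightharpoonup0$ hold almost surely when $I$ is finite and the indices are i.i.d.? Proposition 4.2 uses infinitely many sets.

(b) For i.i.d. indices, does (A) imply that $\|w^k\|\to\infty$ in probability?

(c) What replaces stationary solutions when the information is inconsistent and the probabilities vary with time?
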